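# The size of ideal formulations for multivariate decision trees of any shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate decision tree routes datapoints to its leaves by testing them against hyperplanes. We ask how many linear inequalities are needed to describe the convex hull of all realizable routings when auxiliary variables are allowed. Fix the number $p$ of features and a tree shape $T$ with $k\ge2$ branch nodes. We define an explicit half-integer $\tau(T)\le k/2$. For every dataset of $N$ points and every fixed $\varepsilon>0$, we construct a description of size $O(N^{p\tau(T)+\varepsilon})$ and optimize over it within the same number of arithmetic operations. In particular, for a fixed number of classes, an optimal tree with $k$ splits can be learned with $O(N^{pk/2+\varepsilon})$ operations, roughly the square root of the cost of enumeration. This bound holds for any classifier built from $k$ hyperplanes. For $p\ge3$, we then construct datasets in general position on which every description has size at least $N^{\gamma-\varepsilon}$, where $\gamma=\max\{p,\,(p-1)\tau(T),\,p(\tau(T)-5)\}$. The lower bound uses no complexity assumption.

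**Keywords:** optimal decision tree · extended formulation · extension complexity.

## 1 Introduction

A decision tree classifies a datapoint through a short sequence of tests. In a multivariate tree each test is a linear inequality in the features, so a few tests can express a complicated decision boundary. Finding the best such tree is expensive. One hyperplane can split $N$ points of $\mathbb R^p$ in $\Theta(N^p)$ ways, and $k$ hyperplanes give $\Theta(N^{pk})$ combinations.

Exact methods often rely on mixed-integer programming (MIP) [4, 5, 24], and their performance depends on how well the linear relaxation describes the routings that hyperplanes can produce. Michini and Zhou [17] began the study of the convex hull of these routings. They found large families of facets, and noted that the shattering inequalities of [5] do not describe the hull. Here we construct complete descriptions, and show how their size depends on the number of features and on the shape of the tree.

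**Related work.** For datasets in general position, shattering inequalities at the root define facets, and facets of the depth one polytope that involve at least two variables remain facets at every depth [17]. Complete descriptions in a higher-dimensional space can be obtained from dynamic programs [15]. Tu and Fan [22] give one for trees of depth $D$ on $F$ binary features, with on the order of $2^DF^D$ variables before reductions that depend on the objective. Treating every hyperplane split as a binary feature gives size $O(N^{pD})$.

For trees with a fixed number $k$ of hyperplane splits, He [13] gives an exact algorithm with running time $O(N^{pk+1})$. The case of two hyperplanes has been studied separately. In the plane, Glazenburg et al. [12] find a wedge or double wedge with the fewest errors, in time that is roughly cubic in the worst case. Nuntasombat et al. [18] study two planes in $\mathbb R^3$ and leave wedges as an open problem.

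Our upper bounds use cuttings [7, 16]. They also borrow an idea from algorithms for Klee's measure problem [19, 6]: partition a product space until each object depends on at most one factor. Our lower bound follows the framework of Yannakakis [23]. It uses a variant of the unique disjointness matrix [11], composed with pointers as in [14]. We analyze this matrix with sunflowers [10, 20] and brambles [21]. Treewidth and extension complexity were related earlier in [1].

**Our contributions.** Throughout, $p$, $k$, the shape, the number of classes and $\varepsilon$ are fixed, and running times count arithmetic operations on real numbers.

The first result is that any loss which is additive over the datapoints, and depends only on their sides of $k\ge2$ hyperplanes, can be minimized in time $O(N^{pk/2+\varepsilon})$ (Theorem 1). This covers trees and tree ensembles with $k$ splits in total, polyhedra with $k$ facets, and threshold networks with $k$ units in the first layer. For wedges and double wedges it gives $O(N^{2+\varepsilon})$ in the plane and $O(N^{3+\varepsilon})$ in $\mathbb R^3$.

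The second result takes the shape into account. For a branch node $t$, let $d_t$ be the number of branch nodes on the path from the root to $t$, including $t$. Let $b_t$ be the number of branch nodes strictly below $t$. Define

$$\tau(T)=\max_t\ \min\Big\{d_t,\ \frac{d_t+b_t}{2}\Big\}.\tag{1}$$

The hull of the realizable routings has a description of size $O(N^{p\tau(T)+\varepsilon})$, with a matching running time (Theorem 2). If the $k$ branch nodes form a path, then $\tau=k/2$. For complete trees, (1) gives:

| depth | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $\tau$ | 1 | 2 | 5/2 | 3 | 4 | 5 | 6 | 13/2 | 7 |

The third result shows that $\tau$ is the right parameter for every shape. For $p\ge3$, the worst-case exponent of the smallest description is at least $p\tau-\min\{\tau,5p\}$ (Theorem 3). Its ratio to $p\tau$ therefore tends to one whenever $p\tau\to\infty$. When $\tau=1$, the exponent is exactly $p$. We do not close the remaining gap for larger $\tau$. The lower bound concerns linear descriptions, and not the running time of arbitrary algorithms.

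## 2 Problem setting

A dataset consists of distinct points $x^1,\dots,x^N\in\mathbb R^p$ with classes $y^1,\dots,y^N\in[K]$. A *shape* $T$ is a rooted binary tree with branch nodes $\mathcal B$ and leaves $\mathcal L$, where each $t\in\mathcal B$ has a left child $t^-$ and a right child $t^+$. We assume $k=|\mathcal B|\ge2$, so that $1\le\tau(T)\le k/2$. Two nodes are *comparable* if one is an ancestor of the other.

A vector $(a,b)\in\mathbb R^{p+1}$ with $a^\top x^i\ne b$ for all $i$ defines a *split*, which sends $i$ left if $a^\top x^i<b$ and right otherwise. A *pattern* on $U\subseteq[N]$ is the restriction of a split to $U$. We write $\Pi(U)$ for the set of patterns on $U$, and $\Pi=\Pi([N])$. Patterns are the cells of a central hyperplane arrangement in $\mathbb R^{p+1}$, so $|\Pi(U)|=O((|U|+1)^p)$.

**Realizable routings.** Choose a split at every branch node, and let $w_{it}\in\{0,1\}$ indicate whether datapoint $i$ visits node $t$. The resulting vectors form the set $S_T$ of *realizable routings*, and $W_T=\operatorname{conv}(S_T)$. For the complete tree of depth $D$, this is the polytope $W_D$ of [17]. Since $w_{it}=w_{it^-}+w_{it^+}$, the leaf variables determine all the others.

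**Problem formulation.** The model of [5, 17] has binary variables $c_{jt}$, indicating that leaf $t$ predicts class $j$, and binary variables $z_{it}$, counting correct predictions. It reads

$$\max\Big\{\sum_{i\in[N]}\sum_{t\in\mathcal L}z_{it}\ :\ w\in S_T,\ \ \sum_{j\in[K]}c_{jt}=1,\ \ z_{it}\le\min\{w_{it},c_{y^it}\}\quad\forall i\in[N],\,t\in\mathcal L\Big\}.\tag{2}$$

The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set maps affinely onto $P$. We call such a system an *ideal formulation*. Passing to a face or to an affine image does not increase $\operatorname{xc}$.

## 3 Preliminaries

We need two tools for building formulations and one for bounding their size.

A *scheme* is a finite set of *states*, each with a nonempty list of *options*. An option $o$ has a vector $\psi_o$ and a set $\operatorname{succ}(o)$ of successor states, and the successor relation is acyclic. A state $s$ represents the polytope

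$$P(s)=\operatorname{conv}\bigcup_{o\text{ option of }s}\Big(\psi_o+\sum_{s'\in\operatorname{succ}(o)}P(s')\Big).$$

The following is the principle of Martin, Rardin and Campbell [15].

**Lemma 1.** *For every state $s_0$, $\operatorname{xc}(P(s_0))$ is at most the total number of options in the scheme.*

*Proof.* Take variables $\lambda_o\ge0$ and, for each state $s$, the equation

$$\sum_{o\text{ option of }s}\lambda_o=\mathbb 1[s=s_0]+\sum_{o:\ s\in\operatorname{succ}(o)}\lambda_o .$$

Fix an objective $u$ and let $v(s)$ be its maximum over $P(s)$. Every option $o$ of $s$ satisfies $u^\top\psi_o\le v(s)-\sum_{s'\in\operatorname{succ}(o)}v(s')$. Multiplying by $\lambda_o$ and summing gives $u^\top\sum_o\lambda_o\psi_o\le v(s_0)$. Equality holds for the solution that uses one maximizing option at each state. Hence $\lambda\mapsto\sum_o\lambda_o\psi_o$ maps the system onto $P(s_0)$. □

Normalize the parameters $(a,b)$ to lie on the boundary $\Omega$ of the unit $\ell_1$-ball, which is a union of $2^{p+1}$ simplices of dimension $p$. A *region* is either $\Omega$ or a relatively open $p$-simplex in $\Omega$. Datapoint $i$ is *undecided* in a region $\sigma$ if the hyperplane $\{(a,b):a^\top x^i=b\}$ meets $\sigma$. Let $U(\sigma)$ be the set of undecided datapoints. Every other datapoint has the same side throughout $\sigma$.

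**Lemma 2.** *For every $m$ there is a constant $C=C(p,m)$ with the following property. Given a region $\sigma$, sets $Z_1,\dots,Z_m\subseteq[N]$ and $\rho\ge2$, we can partition $\sigma$, up to boundaries, into at most $C\rho^p$ regions $\sigma'$ with $|U(\sigma')\cap Z_j|\le|Z_j|/\rho$ for all $j$. For fixed $\rho$ this takes time $O(1+\sum_j|Z_j|)$.*

*Proof.* The cutting theorem [7, 16] states that, given weighted hyperplanes in $\mathbb R^p$ and $r\ge1$, the space can be divided into $O(r^p)$ simplices whose interiors each meet at most a $1/r$ fraction of the weight. For fixed $r$ this takes linear time. Let each nonempty $Z_j$ spread one unit of weight evenly over its members, and take $r=m\rho$. Intersect the simplices with $\sigma$ and triangulate. If $\sigma=\Omega$, treat its facets separately. □

A *bramble* in a graph is a nonempty family of nonempty connected vertex sets, any two of which *touch*: they intersect or are joined by an edge. A *hitting set* is a vertex set that meets every member.

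Let $G$ be a graph on $m$ vertices and $X$ a finite set, and attach a function $\varphi_a$ on $X$ to each vertex $a$. For $x\in X$, let $\chi(x)$ list the indicators of the events $(\varphi_a(x),\varphi_{a'}(x))=(u,u')$, over all equal or adjacent $a,a'$ and all values $u,u'$. Define $P_G=\operatorname{conv}\{\chi(x):x\in X\}$. A *fiber over* a vertex set $S$ is a subset of $X$ obtained by fixing $\varphi_a$ for all $a\in S$.

**Lemma 3.** *Let $\mathfrak B$ be a bramble in $G$ and $0<\mu\le1/2$. If every fiber over a hitting set has at most $\mu|X|$ elements, then*

$$\operatorname{xc}(P_G)+1\ \ge\ \frac{c}{\mu\,\ln^m(1/\mu)},$$

*where $c>0$ depends only on $G$.*

*Proof.* Let $\Lambda=\mathfrak B\cup\{0\}$, and choose a vertex $a_B$ in each $B\in\mathfrak B$. Given a labeling $\zeta$ of the vertices by $\Lambda$, call an edge *bad* in either of two cases: its ends have different nonzero labels, or both ends lie in some $B$ and exactly one has label $B$. Put

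$$f(\zeta)=1-|\{B:\zeta_{a_B}=B\}|+|\mathfrak B|\cdot|\{\text{bad edges}\}|.$$

If some edge is bad, then $f(\zeta)\ge1$. Otherwise $\zeta_{a_B}=B$ forces all of $B$ to have label $B$. As members of $\mathfrak B$ touch, this happens for at most one $B$. Thus $f\ge0$. Also $f(0)=1$, and $f(\zeta^B)=0$ for the labeling $\zeta^B$ that equals $B$ on $B$ and $0$ elsewhere.

Let $\beta$ assign a label to each pair $(a,u)$ with $u$ a value of $\varphi_a$, and set $\zeta(x,\beta)_a=\beta(a,\varphi_a(x))$. For fixed $\beta$, the number $f(\zeta(x,\beta))$ is affine in $\chi(x)$, so it is the slack of a valid inequality for $P_G$. By Yannakakis' theorem [23], a matrix of such slacks has nonnegative rank at most $\operatorname{xc}(P_G)+1$. Its positive entries are therefore covered by that many rectangles that contain no zero entry.

Choose $x$ and $\beta$ uniformly and independently. The event $\zeta(x,\beta)=0$ has probability $|\Lambda|^{-m}$, and the rectangles cover it. Fix one rectangle $X'\times Y'$. Call $x\in X'$ *heavy* if $\Pr_\beta[\beta\in Y',\ \zeta(x,\beta)=0]>\mu$. Let $\ell=\lceil|\Lambda|^m\ln(1/\mu)\rceil$.

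*Claim 1. If $S$ is not a hitting set, then no fiber over $S$ contains $\ell$ heavy elements that pairwise differ in every $\varphi_a$ with $a\notin S$.*

*Proof of claim.* Suppose $x_1,\dots,x_\ell$ are such elements, and take $B\in\mathfrak B$ disjoint from $S$. If $\beta\in Y'$ and $\zeta(x_1,\beta)=0$, then every $\zeta(x_j,\beta)$ agrees with $\zeta^B$ on $S$. The rectangle has no zero entry, so none of them agrees with $\zeta^B$ outside $S$. For uniform $\beta$, these $\ell$ agreements outside $S$ are independent events, each of probability at least $|\Lambda|^{-m}$. They all fail with probability at most $(1-|\Lambda|^{-m})^\ell\le\mu$. So $x_1$ is not heavy, a contradiction. ⋄

In a fiber over a non-hitting set $S$, take a maximal family of heavy elements that pairwise differ at every vertex outside $S$. Each heavy element of the fiber agrees with a member of this family at some vertex outside $S$. By Claim 1, the heavy elements of the fiber lie in at most $m\ell$ fibers over sets of size $|S|+1$.

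Starting from $S=\emptyset$ and repeating, we cover all heavy elements by at most $(m\ell)^m$ fibers over hitting sets. The rectangle thus covers a part of the event $\zeta(x,\beta)=0$ of probability at most $\mu+(m\ell)^m\mu$. The bound follows. □

## 4 Formulations for $k$ hyperplanes

In this section we ignore the tree structure. Let $J$ be a set of $k$ nodes. Suppose a vector $\psi(i,\omega)$ is given for every datapoint $i$ and every $\omega\in\{\text{left},\text{right}\}^J$. For $I\subseteq[N]$, we write $\psi(I;\cdots)$ for the sum of $\psi(i,\omega_i)$ over $i\in I$, where the sides $\omega_i$ are read from the regions, splits or patterns listed after the semicolon.

Partition $J$ into nonempty sets $E$ and $F$. We represent the nodes of $E$ by regions and those of $F$ by patterns. A *box* is a tuple of regions $\sigma=(\sigma_t)_{t\in E}$, and $U(\sigma)=\bigcup_tU(\sigma_t)$. A *hierarchy* is a rooted tree of boxes in which the children of a box are obtained by applying Lemma 2 to each of its regions in turn.

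Level $j$ of a hierarchy has at most $(C\rho^p)^{j|E|}$ boxes. All our hierarchies have $\log_\rho N+O(1)$ levels at most, and $C$ does not depend on $\rho$. So the powers of $C$ contribute a factor $O(N^{\varepsilon'})$, where $\varepsilon'$ can be made arbitrarily small by choosing a large constant $\rho$. The notation $O^*$ hides such factors and logarithms. Thus level $j$ has $O^*(\rho^{jp|E|})$ boxes.

We use two recurrences on a hierarchy. The first handles the *decided* datapoints outside a given set $V\subseteq[N]$. Put $\bar U(\sigma)=U(\sigma)\cup V$. For $\pi\in\Pi(\bar U(\sigma))^F$, define

$$R(\sigma,\pi)=\operatorname{conv}\{\psi([N]\setminus\bar U(\sigma);\sigma,\tilde\pi):\tilde\pi\in\Pi^F\text{ extends }\pi\}.$$

Let $\sigma'$ be the parent of $\sigma$. Grouping the extensions by their restriction $\pi'$ to $\bar U(\sigma')$ gives

$$R(\sigma,\pi)=\operatorname{conv}\bigcup_{\pi'\text{ extends }\pi}\Big(\psi(\bar U(\sigma')\setminus\bar U(\sigma);\sigma,\pi')+R(\sigma',\pi')\Big).\tag{3}$$

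At the box $\Omega^E$ we have $R=\{0\}$.

The second recurrence handles the *undecided* datapoints. For $\pi\in\Pi(U(\sigma))^F$, let $Q(\sigma,\pi)$ be the convex hull of $\psi(U(\sigma);\alpha,\pi)$ over all $\alpha\in\Pi^E$ that have parameters in $\sigma$. The parameters of $\alpha$ form an open set, so they meet a child of $\sigma$. Hence

$$Q(\sigma,\pi)=\operatorname{conv}\bigcup_{\sigma'\text{ child of }\sigma}\Big(\psi(U(\sigma)\setminus U(\sigma');\sigma',\pi)+Q(\sigma',\pi|_{U(\sigma')})\Big).\tag{4}$$

When $U(\sigma)=\emptyset$ we have $Q=\{0\}$.

In both recurrences, an edge of the hierarchy contributes one option for each tuple of patterns at its parent box.

Call a scheme *efficient* if, for scalar $\psi$, its options can be listed with their values and successors within the $O^*$ bound stated for their number. Our options have $O(1)$ successors, so in an efficient scheme all states can be maximized within the same time.

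Recurrences (3) and (4) are efficient. The arrangement defining $\Pi(U)$ and the adjacency graph of its cells can be built in time $O^*((|U|+1)^p)$ [9]. Depth-first search gives a closed walk of linear length through all patterns, changing the side of one datapoint per step. Nesting these walks gives such a walk through $\Pi(U)^F$. At each step we update the value of the option in constant time. We also track the restriction of the patterns to a fixed subset of $U$, in time $O(\log N)$, using the adjacency graph of that subset. The cost of Lemma 2 is dominated by these bounds.

The next lemma is the main step. The set $V$ will be needed in Section 5.

**Lemma 4.** *Let $k\ge2$ and $|V|=O(\sqrt N)$. For $\pi\in\Pi(V)^J$, let*

$$P_V(\pi)=\operatorname{conv}\{\psi([N]\setminus V;\tilde\pi):\tilde\pi\in\Pi^J\text{ extends }\pi\}.$$

*One efficient scheme with $O^*(N^{pk/2})$ options represents all the polytopes $P_V(\pi)$.*

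*Proof.* Choose $g\in J$, and set $F=\{g\}$ and $E=J\setminus\{g\}$. Build a hierarchy rooted at $\Omega^E$. When cutting the region $\sigma_t$, apply Lemma 2 to the sets $U(\sigma_t)$, $U(\sigma_t)\cap V$, and $U(\sigma_t)\cap U(\sigma_s)$ for $s\ne t$, where $\sigma_s$ is the current region of $s$. Each pairwise intersection is cut twice per level, once for $s$ and once for $t$. At level $j$ we therefore have

$$|U(\sigma_t)|\le\frac N{\rho^j},\qquad|U(\sigma_t)\cap V|\le\frac{|V|}{\rho^j},\qquad|U(\sigma_t)\cap U(\sigma_s)|\le\frac N{\rho^{2j}}.\tag{5}$$

Stop at the first level $h$ with $\rho^h>\max\{\sqrt N,|V|\}$. There are $O^*(N^{p(k-1)/2})$ final boxes. In each of them, the sets $V$ and $U(\sigma_t)$, $t\in E$, are pairwise disjoint and have size $O(\sqrt N)$.

First apply (3) to this hierarchy. Level $j$ contributes $O^*(\rho^{jp(k-1)}(N/\rho^j)^p)$ options. As $k\ge2$ and $\rho^j=O(\sqrt N)$, this is $O^*(N^{pk/2})$.

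Next fix a final box $\sigma$ and a node $t\in E$. On $U(\sigma_t)$, the box fixes the sides at all the other nodes of $E$, so only $t$ and $g$ remain. Build a hierarchy for $t$ alone, rooted at $\sigma_t$, dividing the number of undecided datapoints by $\rho$ at each level until none is left. Apply (4) with $F=\{g\}$, and call the resulting polytopes $Q_{\sigma,t}$. Level $j$ contributes $O^*(\rho^{jp}(\sqrt N/\rho^j)^p)=O^*(N^{p/2})$ options. The total over all final boxes is $O^*(N^{pk/2})$.

Finally, fix a final box $\sigma$ and a pattern $\pi_g\in\Pi(\bar U(\sigma))$. Consider the tuples of splits that have parameters in $\sigma$ at the nodes of $E$ and extend $\pi_g$ at $g$. The contribution of $U(\sigma_t)$ depends only on the split at $t$. The contribution of $[N]\setminus\bar U(\sigma)$ depends only on the split at $g$. These splits can be chosen independently, so the convex hull of the contributions of $[N]\setminus V$ is

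$$R(\sigma,\pi_g)+\sum_{t\in E}Q_{\sigma,t}(\sigma_t,\pi_g|_{U(\sigma_t)}).\tag{6}$$

The pair $(\sigma,\pi_g)$ determines a tuple $\pi\in\Pi(V)^J$, and we make (6) an option of $P_V(\pi)$. Every tuple of splits belongs to some pair, so this represents $P_V(\pi)$. There are $O^*(N^{p(k-1)/2}N^{p/2})$ pairs.

To list them, we locate the patterns of $\sigma$ on $V$ once per box, in time $O^*(N^{p/2})$, and then walk through the patterns $\pi_g$ as above. So the scheme is efficient. □

Taking $V=\emptyset$ and applying Lemma 1 gives our first result.

**Theorem 1.** *Fix $p\ge1$, $k\ge2$ and $\varepsilon>0$. For every dataset and all vectors $\psi(i,\omega)$, the polytope $\operatorname{conv}\{\psi([N];\pi):\pi\in\Pi^k\}$ has extension complexity $O(N^{pk/2+\varepsilon})$. For scalar $\psi$, a maximizing tuple of splits can be found in time $O(N^{pk/2+\varepsilon})$.*

The splits are recovered by following the maximizing options. A classifier built from $k$ hyperplanes assigns a class to each $\omega$. To train it, let $\psi(i,\omega)$ indicate whether that class is $y^i$. If the assignment of classes must also be learned, try each of the at most $K^{2^k}$ admissible ones.

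## 5 Formulations for trees of any shape

Once the splits near the root are fixed, the subtrees below them are independent. To exploit this, we treat one subtree for all choices of its ancestors' splits at once.

**Lemma 5.** *In the setting of Section 4, let $A\subsetneq J$ and $m=|A|$. For $\alpha\in\Pi^A$, let*

$$P(\alpha)=\operatorname{conv}\{\psi([N];\alpha,\pi):\pi\in\Pi^{J\setminus A}\}.$$

*One efficient scheme with $O^*(N^{p\max\{1,m,k/2\}})$ options represents all the polytopes $P(\alpha)$.*

*Proof.* If $m=0$, use Lemma 4, or list the splits if $k=1$. Otherwise set $E=A$ and $F=J\setminus A$. Build a hierarchy rooted at $\Omega^E$ with $|U(\sigma_t)|\le N/\rho^j$ at level $j$, down to the first level with $\rho^j>N$.

A final box $\sigma$ has no undecided datapoint. It determines some $\alpha$, and $R(\sigma,\emptyset)=P(\alpha)$, where we take $V=\emptyset$. Every $\alpha$ occurs, and a box for it is found in time $O(\log N)$ by following one of its parameter vectors down the hierarchy.

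Recurrence (3) contributes

$$O^*\big(\rho^{jpm}(N/\rho^j)^{p(k-m)}\big)\tag{7}$$

options at level $j$. The expression in (7) is monotone in $j$. If $k-m=1$, we use (3) at all levels. The two ends give $N^p$ and $N^{pm}$, as required.

If $k-m\ge2$, let $j_0$ be the first level with $\rho^{j_0}\ge\sqrt N$, and use (3) only at the deeper levels. The two ends now give $N^{pk/2}$ and $N^{pm}$. A box $\sigma$ at level $j_0$ has $|U(\sigma)|\le m\sqrt N$, and it fixes the sides at the nodes of $A$ for all other datapoints. Its polytopes $R(\sigma,\pi)$ are therefore those of Lemma 4, for the node set $F$ and the set $V=U(\sigma)$. Applying that lemma to each such box adds $O^*(N^{pm/2}N^{p(k-m)/2})$ options. □

**Theorem 2.** *Fix $p\ge1$, a shape $T$ with at least two branch nodes, and $\varepsilon>0$. For every dataset, $\operatorname{xc}(W_T)=O(N^{p\tau(T)+\varepsilon})$. A linear function can be maximized over $S_T$ in time $O(N^{p\tau(T)+\varepsilon})$.*

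*Proof.* Write $\tau=\tau(T)$. Call $t\in\mathcal B$ *high* if $b_t>d_t$. Ancestors of high nodes are high, and (1) gives $d_t\le\tau$ for every high node. Call $t\in\mathcal B$ *critical* if it is not high but all its proper ancestors are. Every high node has a critical descendant.

For a critical node $t$, let $A_t$ be its set of proper ancestors. Let $J_t$ consist of $A_t$, $t$, and the branch nodes below $t$. Then $|A_t|=d_t-1\le\tau$. Since $b_t\le d_t$, we also have $|J_t|/2=(d_t+b_t)/2\le\tau$.

Assign each leaf to one critical node $t$ such that $J_t$ contains all the proper ancestors of the leaf. If the sides $\omega\in\{\text{left},\text{right}\}^{J_t}$ lead to a leaf assigned to $t$, let $\psi_t(i,\omega)$ be the unit vector indexed by $i$ and that leaf. Otherwise let $\psi_t(i,\omega)=0$. The vector of leaf variables of a routing is then the sum of $\psi_t([N];\cdot)$ over the critical nodes.

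For each critical $t$, Lemma 5 gives states $(t,\alpha)$, $\alpha\in\Pi^{A_t}$, with $O^*(N^{p\tau})$ options in total. For each high node $t$, add a state $(t,\alpha)$ for every tuple $\alpha$ of splits at its proper ancestors. This state has one option for each split $\pi$ at $t$. The option has vector zero, and its successors are the states $(t',(\alpha,\pi))$ of the children $t'$ that are branch nodes. This adds $O(N^{pd_t})=O(N^{p\tau})$ options.

Splits in disjoint subtrees are chosen independently, so the root state represents $W_T$ in the leaf variables. Lemma 1 gives the size bound. Applying the objective to the vectors $\psi_t$ makes them scalars, and efficiency gives the running time. □

**Corollary 1.** *Under the assumptions of Theorem 2, and for fixed $K$, problem (2) has an ideal formulation of size $O(N^{p\tau(T)+\varepsilon})$ and can be solved within this time. For fixed $k\ge2$, an optimal tree with at most $k$ branch nodes can be found in time $O(N^{pk/2+\varepsilon})$.*

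*Proof.* Fix one of the $K^{|\mathcal L|}$ labelings $c$. The hull of the corresponding feasible solutions is

$$\{(w,c,z):w\in W_T,\ 0\le z_{it}\le c_{y^it}w_{it}\}.$$

Indeed, write $w$ as a convex combination of routings $w'$, and give each of them the vector $z'_{it}=w'_{it}z_{it}/w_{it}$, with $0/0=0$. Each $z'$ is a convex combination of binary vectors that are feasible for $(w',c)$. Balas' formulation for a union of polytopes [3] combines the labelings at the cost of a constant factor.

For the running times, apply Theorem 2 to each labeling. For the last statement, do so for each shape with $k$ branch nodes. These shapes include the smaller trees, because a split may send all datapoints to one side. □

## 6 Lower bounds for trees of any shape

Assume $p\ge3$. We first find a tree in which every hyperplane meets the hyperplanes of all its ancestors, at points that the other tests do not cut off. We then encode the polytope of Lemma 3 in small perturbations of this tree.

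Given affine functions $f_t$, $t\in\mathcal B$, send $x$ left at $t$ if $f_t(x)<0$ and right if $f_t(x)>0$. Let $C_t$ be the open polyhedron of points that reach $t$. For a proper ancestor $s$ of $t$, let $C_t^s$ be obtained from $C_t$ by replacing the inequality of $s$ with $f_s=0$.

**Lemma 6.** *There are rational affine functions $f_t$ such that (i) $f_t$ vanishes somewhere in $C_t$; (ii) $f_t$ vanishes somewhere in $C_t^s$, for every proper ancestor $s$; and (iii) any three or fewer of the functions are linearly independent.*

*Proof.* We proceed from the root. A node with $j$ proper ancestors receives $x_3+jx_1$ plus an affine function of $x_2$. On reaching $t$, we maintain a number $\theta$ and points $u_s\in C_t^s$, one for each proper ancestor $s$, all with $x_2=\theta$.

Let $\phi=x_3+jx_1$. This function is not constant on $\{f_s=0,\ x_2=\theta\}$ for any proper ancestor $s$. We can therefore move $u_s$ within this set in either direction of $\phi$, and then slightly into $C_t$ along the $x_3$-axis. This gives $u^-,u^+\in C_t$ with $x_2=\theta$ and

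$$\phi(u^-)<\phi(u_s)<\phi(u^+)\quad\text{for all }s.$$

At the root, take any two points with $x_2=0$ and $\phi(u^-)<\phi(u^+)$.

For small $\eta>0$, the point $\tilde u^-=u^-+\eta e_2$ lies in $C_t$. There are also points $\tilde u_s\in C_t^s$ with $x_2=\theta+\eta$ and $\phi(\tilde u_s)>\phi(u^-)$. Set

$$f_t=\phi-\phi(u^+)+\frac{x_2-\theta}{\eta}\big(\phi(u^+)-\phi(u^-)\big).$$

Then $f_t(u^+)=f_t(\tilde u^-)=0$ and $f_t(u_s)<0<f_t(\tilde u_s)$. This gives (i), and also (ii) because $C_t^s$ is convex. The points $u_s,u^+$ maintain the invariant for $t^-$, and the points $\tilde u_s,\tilde u^-$ maintain it for $t^+$.

Distinct comparable nodes have independent gradients, so (i) and (ii) survive small perturbations. A generic rational perturbation gives (iii). □

From now on we use homogeneous coordinates. A vector $(x_0,x)$ with $x_0>0$ represents the point $x/x_0$, and each $f_t$ is a linear function on $\mathbb R^{p+1}$.

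By (i), $\ker f_t$ has a rational basis $z_{t,1},\dots,z_{t,p}$ of vectors that represent points of $C_t$. Let $\Gamma_t$ be the lattice they generate. For equal or comparable nodes $s,t$, let $\Gamma_{st}=\Gamma_s\cap\Gamma_t$. For $s\neq t$, this lattice spans $\ker f_s\cap\ker f_t$ and has rank $p-1$.

Fix an even integer $r\ge2$ and let $n$ be large. Constants may depend on $p$, $T$ and $r$, but not on $n$. For each node $t\in\mathcal B$ and each *level* $l\in[r]$, create $r$ *digits*. Give every digit $\xi$ its own prime $q_\xi\in[n,2n]$. Let $Q_{tl}$ be the product of the $r$ primes of $(t,l)$.

An *assignment* chooses, for every $(t,l)$, a linear function $A_{tl}$ on $\ker f_t$ whose values at $z_{t,1},\dots,z_{t,p}$ are integers in $[0,Q_{tl})$. Let $X$ be the set of assignments.

For a digit $\xi$ of $(t,l)$ and a branch node $s$ equal or comparable to $t$, the *atom* $(\xi,s)$ is the function on $X$ that returns the restriction of $A_{tl}$ to $\Gamma_{st}$, modulo $q_\xi$. We call $(\xi,t)$ the *full* atom of $\xi$. For a uniformly random assignment, the following hold.

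- **(a)** The full atoms are independent, and each is uniform on $q_\xi^p\ge n^p$ values.
- **(b)** Every other atom is uniform on $q_\xi^{p-1}\ge n^{p-1}$ values.
- **(c)** Any two distinct atoms of a digit determine its full atom.

Property (a) is the Chinese remainder theorem. For (b) and (c), note that $\Gamma_{st}$ has rank $p-1$ for $s\neq t$, and that $\Gamma_{st}+\Gamma_{s't}$ has rank $p$ for $s\ne s'$, by (iii). The ranks of fixed integer matrices are preserved modulo large primes.

Define a graph $G$ on the atoms. Two atoms are adjacent if their digits belong to the same node. In addition, let $\xi$ and $\xi'$ be digits of $(s,l)$ and $(t,l')$, where $s\ne t$ are comparable and

$$l+l'\le r+1.\tag{8}$$

We join $(\xi,t)$ to $(\xi',s)$, and call this edge the *link* between the two digits. The graph $G$ does not depend on $n$.

**Lemma 7.** *For large $n$ there is a dataset in general position with $O(n^{(r+1)(r+4)+2p})$ points such that $P_G$ is an affine image of a face of $W_T$.*

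*Proof.* Let $M=n^{r+4}$ and $\delta=M^{-r-1}$. Fix vectors $\nu_t$ with $f_t(\nu_t)=1$. Extend linear functions on $\ker f_t$ to $\mathbb R^{p+1}$ by giving them value zero at $\nu_t$. An assignment will correspond to the branching functions

$$f_t-\delta A_t,\qquad\text{where }A_t=\sum_{l=1}^rM^{-l}A_{tl}.\tag{9}$$

Let $Y_t\subseteq[0,1)\cap M^{-r}\mathbb Z$ be the set of possible values of $A_t(z_{t,c})$. Each such value determines its terms $A_{tl}(z_{t,c})$.

For a proper ancestor $s$ of $t$, use (ii) to fix $u_{st}\in\Gamma_{st}$ representing a point of $C_t^s$. Also fix vectors $\nu_{st},\nu_{ts}$ with $f_s(\nu_{st})=f_t(\nu_{ts})=1$ and $f_t(\nu_{st})=f_s(\nu_{ts})=0$. Set $u_{tt}=z_{t,1}$.

The *probes* of the pair $(s,t)$, including the case $s=t$, are the vectors $n^3u_{st}+e$, where $e\in\Gamma_{st}$ has coordinates in $[0,4n^2)$ in a fixed basis. There are $O(n^{2p})$ probes. Each represents a point within $O(1/n)$ of the point represented by $u_{st}$.

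The dataset consists of the following points.

1. For all $t$ and $c$, the two points $z_{t,c}\pm\delta\nu_t$.
2. For all $t$, $c$ and $y\in Y_t$, the two points $z_{t,c}+\delta(y\pm\delta)\nu_t$.
3. For each probe $v$ of $(t,t)$, the points $v+\delta(i+\frac12)M^{-r}\nu_t$, for integers $-M^r\le i<M^r$.
4. For each proper ancestor $s$ of $t$, each probe $v$ of $(s,t)$, and all levels satisfying (8), the points
$$v+\delta(i+\tfrac12)M^{-l}\nu_{st}+\delta(i'+\tfrac12)M^{-l'}\nu_{ts},$$
for integers $-M^l\le i<M^l$ and $-M^{l'}\le i'<M^{l'}$.

By (8), there are $O(n^{2p}M^{r+1})$ points, as claimed.

Perturb these points into general position. If the perturbation is small enough, every realizable routing of the original points remains realizable. By compactness, every realizable routing of the perturbed points is also *weakly realizable* on the original points. This means that there are nonzero linear functions $F_t$ that are nonpositive on the points sent to $t^-$ and nonnegative on those sent to $t^+$. All computations below use the original points.

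*The face.* First require that $z_{t,c}-\delta\nu_t$ visits $t^-$ and that $z_{t,c}+\delta\nu_t$ visits $t^+$, for all $t$ and $c$. This defines a face of $W_T$. For a routing in this face, $|F_t(z_{t,c})|\le\delta F_t(\nu_t)$. Since $F_t\ne0$, it follows that $F_t(\nu_t)>0$. After scaling,

$$F_t=f_t-\delta\hat A_t,\qquad\hat A_t(\nu_t)=0,\qquad|\hat A_t(z_{t,c})|\le1.$$

Thus every $F_t$ is within $O(\delta)$ of $f_t$. For large $n$, the points of types 2 and 3 reach their node $t$. A point of type 4 reaches $s$, and it reaches $t$ exactly when $s$ sends it toward $t$.

Fix $t$ and $c$. The points of type 2 lie on a line along which $F_t$ strictly increases, so those sent left form an initial segment. Writing $y^-,y^+$ for the two points associated with $y$, we obtain

$$\sum_{y\in Y_t}(w_{y^-,t^-}-w_{y^+,t^-})\le1.$$

Let $\mathcal F$ be the face on which all these inequalities are also tight. For a routing in $\mathcal F$, each $\hat A_t(z_{t,c})$ is within $\delta$ of an element of $Y_t$. The routing therefore determines an assignment with $|\hat A_t(z_{t,c})-A_t(z_{t,c})|\le\delta$. Conversely, every assignment arises from a routing in $\mathcal F$: use the functions (9), shifted slightly to remove ties.

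*Reading the assignment.* For a probe $v$ involving $t$, the integer $A_{tl}(v)$ has absolute value $O(n^{r+3})=O(M/n)$. Hence the integer

$$\kappa_{tl}(v)=\sum_{j\le l}M^{l-j}A_{tj}(v)$$

has absolute value less than $M^l/2$, and it determines $A_{tj}(v)$ for all $j\le l$. Moreover,

$$M^l\hat A_t(v)=\kappa_{tl}(v)+O(1/n)+O(\delta n^3M^r)=\kappa_{tl}(v)+o(1).$$

At the point of type 4 with indices $(i,i')$, we therefore have

$$M^lF_s/\delta=i+\tfrac12-\kappa+o(1),\qquad M^{l'}F_t/\delta=i'+\tfrac12-\kappa'+o(1),$$

where $\kappa=\kappa_{sl}(v)$ and $\kappa'=\kappa_{tl'}(v)$. The routing variable of this point at $t^-$ equals $\mathbb 1[i<\kappa]\,\mathbb 1[i'<\kappa']$ if $t$ is in the left subtree of $s$. It equals $\mathbb 1[i\ge\kappa]\,\mathbb 1[i'<\kappa']$ otherwise.

Taking a difference in $i$ and a difference in $i'$ gives the indicator of each value of $(\kappa,\kappa')$. So every function of $(A_{sl}(v),A_{tl'}(v))$ is linear in $w$ on the vertices of $\mathcal F$. In the same way, the points of type 3 give every function of $(A_{t1}(v),\dots,A_{tr}(v))$, for each probe $v$ of $(t,t)$.

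Now consider a link between digits of $(s,l)$ and $(t,l')$, with primes $q\ne q'$. By Fourier expansion, every function of its two atoms is a linear combination of the characters

$$\exp\Big(2\pi\sqrt{-1}\,\big(A_{sl}(e)/q+A_{tl'}(e')/q'\big)\Big),\qquad e,e'\in\Gamma_{st}.$$

Since $qq'\le4n^2$, some probe $v$ is congruent to $e$ modulo $q\Gamma_{st}$ and to $e'$ modulo $q'\Gamma_{st}$. The character is then a function of $(A_{sl}(v),A_{tl'}(v))$, so its real and imaginary parts are linear in $w$.

The same argument with $s=t$ handles functions of one or two full atoms of a node, and hence of any two atoms of that node. Thus every coordinate of $\chi$ is an affine function of $w$ on the vertices of $\mathcal F$. These functions map $\mathcal F$ onto $P_G$. □

It remains to find brambles in $G$. By (8), two digits of large level at different nodes are not linked. We connect them through digits of small level at descendants. This is where $b_t$ enters.

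**Theorem 3.** *Fix $p\ge3$, a shape $T$ with at least two branch nodes, and $\varepsilon>0$. Let*

$$\gamma=\max\{p,\ (p-1)\tau(T),\ p(\tau(T)-5)\}.$$

*For every sufficiently large $N$, there is a dataset of $N$ points in general position in $[0,1]^p$ with $\operatorname{xc}(W_T)\ge N^{\gamma-\varepsilon}$. The same bound holds for the convex hull of the feasible set of (2), for any choice of classes.*

*Proof.* Write $\tau=\tau(T)$. We show that Lemma 3 applies with $\mu=n^{-\gamma r^2}$.

Let $t$ attain the maximum in (1), and put $d=d_t$ and $b=\min\{d_t,b_t\}$, so that $\tau=(d+b)/2$. Let $h_1,\dots,h_d$ be the path from the root to $t$. Choose distinct branch nodes $g_1,\dots,g_b$ strictly below $t$. Each $g_j$ is comparable to every $h_i$.

We form disjoint *units*. Each digit of $h_j$ at a level $l\le r/2$ is a unit by itself. For $j\le b$ and $l>r/2$, match the digits of $(h_j,l)$ with those of $(g_j,r+1-l)$, and let each matched pair be a unit. In both cases, $l$ is the *level* of the unit and its digit at $h_j$ is its *main* digit. A digit at $g_j$ is its *partner*. There are $(d+b)r^2/2=\tau r^2$ units.

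The *connector* of a unit is its partner if it has one, and its main digit otherwise. By (8), the following holds.

> $(\ast)$ For two units of levels $l\ge l'$, the connector of the first and the main digit of the second are linked or belong to the same node.

*Case 1* ($\gamma=p$). The $r^2$ full atoms of the root are pairwise adjacent, so their singletons form a bramble. A hitting set contains all of them, and (a) gives the bound on its fibers.

*Case 2* ($\gamma=(p-1)\tau$). For each unit, take all atoms of its digits. By $(\ast)$, these sets are connected and form a bramble. A hitting set contains atoms of at least $\tau r^2$ different digits. Properties (a) and (b) give the bound.

*Case 3* ($\gamma=p(\tau-5)$). Say that a set $S$ of atoms *fixes* a digit if it contains the full atom or two atoms of that digit. Call $S$ *small* if it fixes fewer than $(\tau-5)r^2$ digits. The empty set is small, since $\gamma>0$.

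*Claim 2. For every small $S$ there are a level $l$ and a connected set $B_S$ of atoms, disjoint from $S$, with the following property. Among the units of level $l$ there are three main digits at distinct nodes, and three connectors at distinct nodes, such that $B_S$ omits at most one atom of each of these digits.*

*Proof of claim.* More than $5r^2$ units contain no fixed digit, so more than $5r$ of them have the same level $l$. Each $h_j$ carries at most $r$ units of that level. We may therefore choose six such units with main digits at different nodes.

The digits of these six units lie at distinct nodes. For each digit, its atoms outside $S$ form a nonempty clique and omit at most one atom. Say that a link between two of these digits *survives* if neither of its atoms is in $S$. Each digit destroys at most one such link.

If $l\le r/2$, there are six digits and $15$ links, of which at least $9$ survive. Some component then has at least three digits, and these are both main digits and connectors.

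If $l>r/2$, there are $36$ links between the six main digits and the six partners, of which at least $24$ survive. A bipartite component with at most two vertices on one side has fewer than twice as many edges as vertices. There are only twelve vertices, so some component has at least three on each side.

In either case, let $B_S$ consist of the atoms outside $S$ of the digits in this component. ⋄

Let $S,S'$ be small, with levels $l\ge l'$. Take the three connectors of $B_S$ and the three main digits of $B_{S'}$. If a connector and a main digit share a node, the two sets touch. Otherwise $(\ast)$ gives nine links between them. Each of the six digits has at most one omitted atom, which excludes at most one of these links. So some link joins $B_S$ to $B_{S'}$.

The sets $B_S$ thus form a bramble, and no small set is a hitting set. Every hitting set fixes at least $(\tau-5)r^2$ digits. Properties (a) and (c) give the bound on its fibers.

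In all three cases, Lemmas 3 and 7 give a dataset with $O(n^{(r+1)(r+4)+2p})$ points and $\operatorname{xc}(W_T)\ge n^{\gamma r^2-o(1)}$. Choose the even integer $r$ so that

$$\frac{\gamma r^2}{(r+1)(r+4)+2p}>\gamma-\varepsilon.$$

Given a large $N$, take $n$ to be a sufficiently small constant multiple of $N^{1/((r+1)(r+4)+2p)}$, rounded down. Add points in general position until there are exactly $N$. The new routing polytope projects onto the old one, so the bound persists. An affine map places the dataset in $[0,1]^p$.

Finally, the convex hull of the feasible set of (2) projects onto $W_T$, so it satisfies the same bound. □
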